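# The exact expected number of phase II pivot steps of the shadow vertex algorithm for spherically symmetric data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $a_1,\dots,a_m$ be i.i.d. spherically symmetric vectors in $\mathbb R^n\setminus\{0\}$, $m\ge n\ge3$. Let $\bar s_{n,m}$ be the expected number of phase II pivot steps of the shadow vertex algorithm on $\{x\mid a_i^Tx\le1\}$ for independent, spherically symmetric objectives. We give an exact formula for $\bar s_{n,m}$ in terms of $n+1$ order statistics of a one-dimensional sample. It shows that the uniform distribution on a sphere is the worst distribution for every $m$ and $n$. It also yields $\bar s_{n,m}\le C_0(n)(m-n+1)^{1/(n-1)}$ with the best possible constant $C_0(n)\le n^2/2$. This proves a conjecture of Küfer and extends it to all these distributions. For data uniform on the sphere, we give a formula for every coefficient of Küfer's asymptotic expansion. For the same data we obtain an asymptotic formula as $n\to\infty$ that is uniform in $m\ge\lambda n$, for any fixed $\lambda>2$.

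**Keywords:** Linear programming, simplex algorithm, probabilistic analysis, order statistics, stochastic geometry

**Mathematical subject classification:** *Primary:* 90C05 *Secondary:* 60D05, 52A22

## 1 Introduction

Borgwardt [2,3] explained the good practical behaviour of the simplex method by an average-case analysis of the shadow vertex algorithm. His model consists of the problems

$$\max_{x\in X}u^Tx,\qquad X:=\{x\in\mathbb R^n\mid a_i^Tx\le1,\ i=1,\dots,m\}.$$

Throughout the paper $m\ge n\ge3$, and the data $a_i$ are i.i.d. and spherically symmetric with $\mathbf{Pr}(a_i=0)=0$. The objective $u$ and an auxiliary objective $\bar u$ have uniformly distributed directions, independent of each other and of the data.

Phase II of the algorithm starts at a vertex optimal for $\bar u$. It visits only shadow vertices, that is, vertices of $X$ whose projections onto $\mathrm{span}(u,\bar u)$ are vertices of the projection of $X$. If $S$ is the number of shadow vertices, the expected number of pivot steps is

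$$\bar s_{n,m}=\tfrac14\mathbf E(S),\tag{1}$$

cf. [7, (5)]. We write $\bar s^{\,*}_{n,m}$ for this number when the data are uniform on the unit sphere.

The best distribution-independent estimate known to us is due to Borgwardt [4]. It states that

$$\bar s_{n,m}\le \mathrm{const}\cdot n^2m^{1/(n-1)}\tag{2}$$

with an absolute constant. The sphere attains this order of growth as $m\to\infty$. Küfer [7, Theorem 1] proved that, for fixed $n$ and $m\to\infty$,

$$\bar s^{\,*}_{n,m}=\sum_{k=0}^{N}C_k(n)\frac{m!}{(m+\frac{2k-1}{n-1})!}+\mathcal O(m^{-(2N+1)/(n-1)}).\tag{3}$$

He computed $C_0(n)$ and $C_1(n)$ and gave a recursion for the further coefficients. He deduced that $\bar s^{\,*}_{n,m}\le C_0(n)m^{1/(n-1)}$ for all sufficiently large $m$, and he conjectured this inequality for all $m\ge n\ge3$.

Later, Bonnet, Dadush, Grupel, Huiberts and Livshyts [1] proved concentration of $S$ for large Poisson samples on the sphere. Kabluchko, Thäle and Zaporozhets [6] and Kabluchko and Steigenberger [5] found exact formulae for related functionals, such as face numbers and angle sums, in the case of beta distributions.

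We replace (3) by an identity that holds for every $m$ and every distribution of the model. We use the abbreviations

$$p:=n-1,\qquad \varepsilon:=\frac1p,\qquad \delta:=\frac{\Gamma(n/2)}{2\sqrt\pi\,\Gamma((n+1)/2)}.$$

Let $\eta_j$ be the first coordinate of $a_j$. Put $z_j:=\eta_j^{-2}$ if $\eta_j>0$, and $z_j:=\infty$ otherwise. Let $z_{(1)}\le\dots\le z_{(m)}$ be the ordered values, and put $z_{(m+1)}:=\infty$.

We also need auxiliary random variables, independent of each other and of the data. The $N_0,N_1,\dots$ are standard normal, $\chi_k$ has the chi distribution with $k$ degrees of freedom, and $\theta$ is uniform on $(0,\pi/2)$. The symbol $\mathbf E(Z;\mathcal E)$ denotes the integral of $Z$ over the event $\mathcal E$.

**Theorem 1** *On the event $z_{(n)}<\infty$ define, for $1\le i\le p$,*

$$y_i:=\frac{z_{(i)}}{z_{(n)}\sin^2\theta+z_{(n+1)}\cos^2\theta},\qquad T_i:=\Bigg(\frac{N_0^2+N_i^2+\sum_{1\le j\le p,\,j\ne i}y_jN_j^2}{1-y_i}\Bigg)^{1/2}.$$

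*Then, for every distribution of the model and all $m\ge n\ge3$,*

$$\bar s_{n,m}=\frac1{\sqrt{2\pi}}\,\mathbf E\big(T_1+\dots+T_{p-1}+2T_p;\ z_{(n)}<\infty\big).\tag{4}$$

The integrand is monotone in the ratios of the order statistics. This identifies the worst distribution and leads to the sharp form of (2).

**Theorem 2** *For every distribution of the model and all $m\ge n\ge3$,*

$$\bar s_{n,m}\ \le\ \bar s^{\,*}_{n,m}\ \le\ C_0(n)\,(m-n+1)^{1/(n-1)}.\tag{5}$$

*If $m>n$, the first inequality is strict unless $\|a_1\|$ is almost surely constant. The constant is the leading coefficient of (3), and*

$$C_0(n)=\frac{p(np-1)}{8\pi^2}\,\frac{\Gamma(n-\varepsilon)}{\Gamma(n)}\,\mathrm B\Big(\frac{p^2}2,\frac12\Big)\mathrm B\Big(\frac{np}2,\frac12\Big)\,\delta^{\varepsilon-2}\ \le\ \frac{n^2}2.\tag{6}$$

Thus Küfer's conjecture holds, and it holds for all distributions of the model. By (3), $C_0(n)$ cannot be lowered for any $n$. Since $C_0(n)\sim n^2/2$, the best constant in (2) is exactly $\frac12$.

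Next we solve for all coefficients of (3). Define the power series

$$\gamma(t):=\sum_{j\ge0}\binom{2j}{j}\frac{p}{p+2j}\Big(\frac t4\Big)^j,\qquad \psi(t)=\sum_{j\ge0}\psi_jt^j:=p^2\gamma(t)^{p-1}-p(p-1)\sqrt{1-t}\,\gamma(t)^p,$$

$$\sum_{j\ge0}\sigma_jt^j:=\sqrt{1-t}\,\sum_{j\ge0}\psi_j\frac{\mathrm B(\frac12,\frac p2+j)}{\mathrm B(\frac32,\frac{p^2-1}2+j)}t^j,$$

$$\Theta(t):=\frac1{\sqrt{1-t}}\sum_{j\ge0}\sigma_j\frac{np-1+2j}{p^2-1+2j}\,\mathrm B\Big(\frac{np}2+j,\frac12\Big)t^j.$$

**Theorem 3** *Let $n\ge3$, $k\ge0$ and $\nu_k:=n+(2k-1)\varepsilon$. If $e_k$ is the coefficient of $t^k$ in $\Theta(t)\gamma(t)^{-\nu_k}$, then*

$$C_k(n)=\frac{\Gamma(\nu_k)\,\delta^{p-\nu_k}}{4\pi\,p\cdot p!}\,e_k.\tag{7}$$

A misprint has to be corrected when comparing with the preprint [7]. The beta function in the denominator of its formula (9) should read $\mathrm B(\frac12,\frac{n^2-2n}2)$. Its $C_0(n)$ then agrees with (6), and with the value $C_0(3)=16/(3\pi^{3/2})$ stated there. The value of $C_1(3)$ becomes $-68/(5\pi^{3/2})$, in agreement with (7).

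Finally, we let the dimension grow. Let $G(h):=\mathbf{Pr}(\eta_1>h)$, and write $G_*$ for this function in the case of the sphere. For the sphere and $x=G_*(h)\in(0,\frac12)$ put

$$\alpha(x):=\frac{(1-h^2)^{(n-2)/2}}{2x},\qquad \beta(x):=\mathbf E(h^2/\eta_1^2\mid\eta_1>h).$$

**Theorem 4** *Fix $\lambda>2$. As $n\to\infty$, uniformly in $m\ge\lambda n$,*

$$\bar s^{\,*}_{n,m}=\frac{n^{3/2}}{\sqrt{2\pi}}\,\alpha\Big(\frac nm\Big)\sqrt{\beta\Big(\frac nm\Big)}\ \big(1+\mathcal O_\lambda(n^{-1/2})\big).\tag{8}$$

**Corollary 1** *Let $n\to\infty$.*

*(i) If $m/n\to\lambda\in(2,\infty)$, then $\bar s^{\,*}_{n,m}\sim\frac12\mu\sqrt{\kappa(\mu-\kappa)}\;n^{3/2}$, where $\mathbf{Pr}(N_0>\kappa)=1/\lambda$ and $\mu:=\lambda e^{-\kappa^2/2}/\sqrt{2\pi}$.*

*(ii) If $m/n\to\infty$, at any rate, then $\bar s^{\,*}_{n,m}\sim\frac12n^2\sqrt{(m/n)^{2/(n-1)}-1}$.*

Section 2 derives Theorem 1 from three lemmata, which are proved in Section 5. Section 3 compares distributions, and Section 4 treats the sphere.

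## 2 An exact representation by order statistics

For a linearly independent family $F$ of vectors, let $W(F)$ be the solid angle of the cone generated by $F$, measured as a fraction of its linear hull. Let $z(F)$ be the inverse square of the distance of the affine hull of $F$ from the origin. Equivalently,

$$z(F)=\min\{\|x\|^2\mid a^Tx=1\text{ for all }a\in F\}.$$

From now on $A:=(a_1,\dots,a_n)$ and $F:=(a_1,\dots,a_p)$. Let $\tilde W(A)$ be the sum of $W$ over the $n$ subfamilies of $A$ of size $p$. We start from Borgwardt's representation, in the form given in [7, (14)–(17)]:

$$\mathbf E(S)=\binom mn\mathbf E\Big(\big(1-G(z(A)^{-1/2})\big)^{m-n}\,\tilde W(A)\Big).\tag{9}$$

For $0<z\le\infty$ put

$$H(z):=\mathbf E(\tilde W(A);z(A)<z),\qquad J(z):=\mathbf E(W(F);z(F)<z).$$

The $2^p$ cones generated by $\pm a_1,\dots,\pm a_p$ tile the linear hull of $F$. Hence $J(\infty)=2^{-p}$ and $H(\infty)=n2^{-p}$.

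Let $z^\circ:=\min_{j>n}z_j$, with $z^\circ:=\infty$ if $m=n$. The first factor under the expectation in (9) is $\mathbf{Pr}(z(A)<z^\circ\mid A)$. Therefore

$$\mathbf E(S)=\binom mn\mathbf E(H(z^\circ)).\tag{10}$$

We shall express $J$, and then $H$, by the first coordinates of the data. Put $q:=\max_{j\le p}z_j$. If $q<\infty$, let $Q:=\sum_{j=1}^pz_jN_j^2$, and let $Q'$ be this sum without the term in which $z_j=q$. For fixed $h>0$ and $\tau\ge0$ put

$$\Pi(\tau):=\mathbf E(e^{-\tau Q/2};q<h^{-2})=\prod_{j=1}^p\mathbf E\Bigg(\frac{\eta_j}{\sqrt{\eta_j^2+\tau}};\ \eta_j>h\Bigg).\tag{11}$$

The main step is the following identity.

**Lemma 1** *For $h>0$, the function $K(h):=\mathbf E\big(W(F)(1-h^2z(F))_+^{1/2}\big)$ satisfies*

$$K(h)=-2\int_0^\infty\Pi'(w^2)\sqrt{h^2+w^2}\,dw=\sqrt{\frac\pi2}\,\mathbf E\Big(\sqrt{N_0^2+h^2Q};\ q<h^{-2}\Big).\tag{12}$$

The function $K$ is an Abel transform of $J$, and the transform can be inverted explicitly.

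**Lemma 2** *For almost every $\zeta>0$,*

$$J(\zeta)=\sqrt{\frac2\pi}\,\mathbf E\Bigg(\sqrt{\frac{\zeta\chi_2^2+Q'}{\zeta-q}};\ q<\zeta\Bigg).\tag{13}$$

The passage from $F$ to $A$ is a planar computation. Let $r$ be the length of the projection of $a_n$ onto a fixed two-dimensional subspace, and put $L(\zeta):=\mathbf{Pr}(r^{-2}<\zeta)$.

**Lemma 3** *For $0<z,\zeta<\infty$,*

$$H(z)=\frac n\pi\int_0^z\frac{L(\zeta)J(\zeta)}{\sqrt{\zeta(z-\zeta)}}\,d\zeta,\qquad L(\zeta)=2\,\mathbf E\Bigg(\sqrt{\frac\zeta{\zeta-z_n}};\ z_n<\zeta\Bigg).\tag{14}$$

*Proof of Theorem 1.* For $c<z$ and $f\ge0$, a substitution gives

$$\int_c^z\frac{f(\zeta)\,d\zeta}{\sqrt{(z-\zeta)(\zeta-c)}}=\pi\,\mathbf E f(c\sin^2\theta+z\cos^2\theta).\tag{15}$$

Insert (13) and the formula for $L$ into the formula for $H$. The variable $z_n$ is independent of $(q,Q')$. So Tonelli's theorem and (15), with $c=\max(q,z_n)$, yield

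$$H(z)=2n\sqrt{\frac2\pi}\,\mathbf E\Bigg(\sqrt{\frac{\zeta\chi_2^2+Q'}{\zeta-\min(q,z_n)}};\ c<z\Bigg),\qquad\zeta=c\sin^2\theta+z\cos^2\theta.$$

Sort $z_1,\dots,z_n$. On the event $c<z$, the rank $i$ of $z_n$ is uniform on $\{1,\dots,n\}$ and independent of the sorted values.

If $i\le p$, then $q=z_{(n)}$ and $\min(q,z_n)=z_{(i)}$, and the coefficients of $Q'$ are the $z_{(j)}$ with $j\le p$, $j\ne i$. The square root is then distributed as $T_i$, formed with $z$ in place of $z_{(n+1)}$. If $i=n$, then $\min(q,z_n)=q=z_{(p)}$, and we obtain $T_p$ once more. Thus

$$H(z)=2\sqrt{\frac2\pi}\,\mathbf E\Big(T_1+\dots+T_{p-1}+2T_p;\ \max_{j\le n}z_j<z\Big).$$

This also holds for $z=\infty$. In that case all $y_i$ vanish, and both sides equal $n2^{-p}$.

Now put $z=z^\circ$ and use (10). On the event $z_{(n)}<\infty$, almost surely exactly one of the $\binom mn$ index sets carries the $n$ smallest values, and the minimum of the other values is $z_{(n+1)}$. Exchangeability and (1) give (4). ∎

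## 3 The determination of the worst distribution

We prove the first inequality of (5) and the statement on equality. For the sphere, $\eta_1$ has the density

$$g_*(h)=p\delta(1-h^2)^{(n-3)/2},\qquad|h|<1.$$

Define a continuous function $I$ on $[0,\frac12]$ by $I(G_*(h)):=hg_*(h)$ for $0\le h<1$. At $x=G_*(h)$ we have

$$I'(x)=(n-3)\frac{h^2}{1-h^2}-1.$$

Since $h$ decreases with $x$, the function $I$ is concave.

The next lemma is an instance of the fact that log-concave distributions are dispersive, due to Lewis and Thompson [8]. We include the short proof.

**Lemma 4** *For any distribution of the model put $\phi:=G_*^{-1}\circ G$. Then $\phi(h)/h$ is nonincreasing on the interval $\{h>0\mid G(h)>0\}$.*

*Proof.* With $R:=\|a_1\|$ we have $G(h)=\mathbf E\,G_*(h/R)$. So $\eta_1$ has the density $g(h)=\mathbf E(R^{-1}g_*(h/R))$, which is positive on the interval in question. The inequality $hg_*(h)\le I(G_*(h))$ holds for all $h>0$, since $g_*=0$ on $[1,\infty)$. By Jensen's inequality,

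$$hg(h)\le\mathbf E\,I(G_*(h/R))\le I(G(h)).$$

The function $\log\phi$ is locally absolutely continuous, and $h(\log\phi)'(h)=hg(h)/I(G(h))\le1$ almost everywhere. ∎

Put $\eta_j^*:=\phi(\eta_j)$. These variables are i.i.d. with density $g_*$. Almost surely they have the same signs and the same order as the $\eta_j$. Form $z_j^*$, $y_i^*$ and $T_i^*$ from them, using the same auxiliary variables. On the event $z_{(n)}<\infty$, Lemma 4 gives

$$\frac{z^*_{(n)}}{z^*_{(i)}}\le\frac{z_{(n)}}{z_{(i)}},\qquad\frac{z^*_{(n+1)}}{z^*_{(i)}}\le\frac{z_{(n+1)}}{z_{(i)}}\qquad(i\le p).$$

Hence $y_i\le y_i^*$ for all $i$, and so $T_i\le T_i^*$ for all $i$. Theorem 1 now gives $\bar s_{n,m}\le\bar s^{\,*}_{n,m}$.

Suppose that $m>n$ and that equality holds. The expectations are finite, so $y_p=y_p^*$ almost surely on the event $z_{(n+1)}<\infty$. On this event, $\phi(h)/h$ therefore takes the same value at the $p$-th and at the $n$-th largest of the $\eta_j$. These two variables have a positive joint density on all ordered pairs from the interval of Lemma 4. Hence the continuous function $\phi(h)/h$ is constant.

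It follows that $\eta_1$ is distributed as a multiple of $\eta_1^*$. A spherically symmetric distribution is determined by its one-dimensional marginal, so $\|a_1\|$ is almost surely constant.

## 4 The uniform distribution on the sphere

In this section the data are uniform on the unit sphere. We use the linked variables

$$z=h^{-2},\qquad t=1-h^2,\qquad x=G_*(h)=\frac{p\delta}2\int_0^t\frac{v^{p/2-1}}{\sqrt{1-v}}\,dv=\delta t^{p/2}\gamma(t).\tag{16}$$

Thus $\gamma(t)=\mathbf E(1-tU)^{-1/2}$, where $U$ has the density $\frac p2v^{p/2-1}$ on $(0,1)$.

We write $H[t]$, $J[t]$ and $L[t]$ for the values at $z=1/(1-t)$. All three functions vanish for $z\le1$. Since $r^2$ has the beta distribution with parameters $1$ and $(n-2)/2$, we have $L[t]=t^{(p-1)/2}$. Lemma 3 becomes

$$H[t]=\frac n\pi\,\mathcal A(LJ)(t),\qquad\mathcal Af(t):=\int_0^t\frac{\sqrt{1-t}\,f(v)}{(1-v)\sqrt{t-v}}\,dv.\tag{17}$$

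For $c>0$ the positive operator $\mathcal A$ satisfies

$$\mathcal A(v^{c-1/2})(t)=c\,\mathrm B\Big(c+\frac12,\frac12\Big)\int_0^t\frac{v^{c-1}}{\sqrt{1-v}}\,dv.\tag{18}$$

Indeed, the left side equals $\sqrt{1-t}\sum_{j\ge0}B_jt^{c+j}$ with $B_j:=\mathrm B(c+j+\frac12,\frac12)$. Its derivative, multiplied by $\sqrt{1-t}$, telescopes to $cB_0t^{c-1}$, because $(c+j+1)B_{j+1}=(c+j+\frac12)B_j$.

We put $b:=(np-1)/2$.

### 4.1 The upper bound

In this subsection $C_0(n)$ stands for the explicit expression in (6). Section 4.2 identifies it with the leading coefficient of (3).

For $q=1/(1-v)$ we have $z/(z-q)=(1-v)/(t-v)$. Moreover $\mathbf{Pr}(q<z)=x^p$. Hence (16) gives

$$D(t):=\mathbf E\Bigg(\sqrt{\frac z{z-q}};\ q<z\Bigg)=\frac{p^2\delta^p}2\int_0^t\frac{v^{p^2/2-1}\gamma(v)^{p-1}}{\sqrt{t-v}}\,dv.\tag{19}$$

In (13), the $p-1$ coefficients of $Q'$ are at most $\zeta$. Since $\sqrt{2/\pi}\,\mathbf E\chi_n=1/(\pi\delta)$, we get $J[t]\le D(t)/(\pi\delta)$ almost everywhere. Write $\gamma(t)^{p-1}=\sum_j\gamma_jt^j$, where all $\gamma_j\ge0$. Then

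$$L[t]J[t]\le\frac{p^2\delta^{p-1}}{2\pi}\sum_{j\ge0}\gamma_j\,\mathrm B\Big(\frac{p^2}2+j,\frac12\Big)t^{b+j-1/2}.$$

By (17) and (18),

$$H[t]\le\frac{np^2\delta^{p-1}}{2\pi^2}\int_0^t\sum_{j\ge0}\gamma_jP_j\frac{v^{b+j-1}}{\sqrt{1-v}}\,dv,\qquad P_j:=(b+j)\,\mathrm B\Big(\frac{p^2}2+j,\frac12\Big)\mathrm B\Big(b+j+\frac12,\frac12\Big).$$

Since $b\ge p^2/2$, we have

$$\frac{P_{j+1}}{P_j}=\frac{p^2/2+j}{p^2/2+j+\frac12}\cdot\frac{b+j+\frac12}{b+j}\le1.$$

We may therefore replace every $P_j$ by $P_0$, which restores the factor $\gamma(v)^{p-1}$. Now substitute $x'=\delta v^{p/2}\gamma(v)$ and note that $v^{b-p/2}=(x'/(\delta\gamma(v)))^{p-\varepsilon}$. The result is

$$H[t]\le\frac{4\,n!\,C_0(n)}{\Gamma(n-\varepsilon)}\int_0^x (x')^{p-\varepsilon}\,\gamma(v)^{\varepsilon-1}\,dx'.\tag{20}$$

By monotone convergence this also holds at $t=1$, $x=\frac12$.

The variable $U$ is stochastically at least as large as a uniform variable on $(0,1)$. This gives $\gamma(t)\ge2/(1+h)$. The function $G_*$ is convex on $[0,1]$, so $x\le(1-h)/2$. Together these give $1/\gamma(t)\le1-x$. As $\varepsilon\le\frac12$, it follows that

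$$\gamma(t)^{\varepsilon-1}\le(1-x)^{1-\varepsilon}\le(1-x)^\varepsilon.$$

The $x$-value belonging to $z^\circ$ exceeds a given $x<\frac12$ with probability $(1-x)^{m-n}$. Hence (1), (10) and (20) imply

$$\bar s^{\,*}_{n,m}\le\binom mn\frac{n!\,C_0(n)}{\Gamma(n-\varepsilon)}\int_0^1x^{n-1-\varepsilon}(1-x)^{m-n+\varepsilon}dx=C_0(n)\frac{\Gamma(m-n+1+\varepsilon)}{\Gamma(m-n+1)}.$$

Log-convexity of $\Gamma$ gives $\Gamma(y+\varepsilon)\le y^\varepsilon\Gamma(y)$. This proves the second inequality of (5).

Log-convexity also gives $\mathrm B(y,\frac12)^2\le\pi/(y-\frac12)$ and $\delta^{-2}\le2\pi n$. Since $\delta<1$ and $\Gamma(n-\varepsilon)\le\Gamma(n)$, we obtain

$$C_0(n)\le\frac{np}2\sqrt{\frac{np-1}{p^2-1}}\le\frac{n^2}2.$$

The last step is equivalent to $p^3+p^2-2p-1\ge0$, which holds for $p\ge2$.

### 4.2 The coefficients

The substitution $v=1-\eta_j^2$ in (11) gives

$$\Pi(\tau)=\delta^pt^{p^2/2}(1+\tau)^{-p/2}\,\gamma\Big(\frac t{1+\tau}\Big)^p.$$

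By (16) we have $2t\gamma'=p((1-t)^{-1/2}-\gamma)$, so that $\psi=\sqrt{1-t}\,(p\gamma^p+2t(\gamma^p)')$. Consequently

$$-2\Pi'(\tau)\sqrt{h^2+\tau}=\delta^pt^{p^2/2}(1+\tau)^{-(p+1)/2}\,\psi\Big(\frac t{1+\tau}\Big).$$

We insert this into (12) and integrate term by term. This gives

$$\int_0^t\sqrt{\frac{t-v}{1-v}}\,dJ[v]=K(h)=\frac{\delta^p}2\sum_{j\ge0}\psi_j\,\mathrm B\Big(\frac12,\frac p2+j\Big)t^{p^2/2+j}.$$

This series and the next two converge absolutely for $0\le t<1$, because $\gamma$ is analytic in the unit disc and the multipliers grow at most polynomially.

A locally finite measure on $[0,1)$ is determined by its convolution with $t^{1/2}$. Indeed, a further convolution with $t^{-1/2}$ gives a multiple of its second primitive. Evaluating beta integrals, we conclude that

$$dJ[v]=\frac{\delta^p}2\sum_{j\ge0}\sigma_jv^{(p^2-3)/2+j}\,dv.$$

Equations (17) and (18) now give

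$$dH[t]=\frac{n\delta^p}{2\pi}\,t^{b-1}\Theta(t)\,dt.$$

The function $\ell:=(x/\delta)^{2\varepsilon}=t\gamma(t)^{2\varepsilon}$ is an analytic coordinate near $t=0$. So $t^{b-1}\Theta(t)\,dt$ is $\ell^{b-1}d\ell$ times a convergent power series in $\ell$. By the residue formula and $2\varepsilon(b+k)=\nu_k$, the $k$-th coefficient of that series is

$$\operatorname*{res}_{t=0}\ t^{-k-1}\Theta(t)\gamma(t)^{-\nu_k}=e_k.$$

By (9), $\mathbf E(S)=\binom mn\int(1-x)^{m-n}dH$. Values of $x$ bounded away from $0$ contribute an exponentially small amount as $m\to\infty$. As in [7], Watson's lemma therefore allows termwise integration, and

$$\binom mn\int_{x=0}^{x=1}(1-x)^{m-n}\ell^{b+k-1}d\ell=\frac{2\varepsilon\,\Gamma(\nu_k)}{n!\,\delta^{\nu_k}}\cdot\frac{m!}{(m+(2k-1)\varepsilon)!}.$$

This gives (3) with the coefficients (7). For $k=0$, formula (7) reduces to (6), because

$$\psi_0=p,\qquad\mathrm B\Big(\frac12,\frac p2\Big)=\frac1{p\delta},\qquad\mathrm B\Big(\frac32,\frac{p^2-1}2\Big)\mathrm B\Big(\frac{p^2}2,\frac12\Big)=\frac{2\pi}{p^2(p^2-1)}.$$

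Theorems 2 and 3 are proved. ∎

### 4.3 Growing dimension

*Proof of Theorem 4.* Let $Y_1,Y_2,\dots$ be i.i.d. copies of $h^2/\eta_1^2$ conditioned on $\eta_1>h$. Then $\mathbf EY_1=\beta(x)$. By Lemma 3,

$$\mathbf E(1-Y_1)^{-1/2}=\frac{L[t]}{2x}=\alpha(x)=\frac1{2\delta\sqrt t\,\gamma(t)}.$$

Using $\gamma(v)\le\gamma(t)$ in (19), we also get

$$\mathbf E\max_{j\le p}(1-Y_j)^{-1/2}=\frac{D(t)}{x^p}\le p^2\delta\,\mathrm B\Big(\frac{p^2}2,\frac12\Big)\alpha(x)=\mathcal O(\sqrt n)\,\alpha(x).\tag{21}$$

We estimate the sum $T:=T_1+\dots+T_{p-1}+2T_p$ from both sides.

*Upper estimate.* Condition on $z_{(n)}=h^{-2}$. The numbers $h^2z_{(j)}$, $j\le p$, are distributed as the ordered values of $Y_1,\dots,Y_p$, and $y_j\le h^2z_{(j)}$. Replace each $y_j$ by this bound. Then symmetry, independence and Jensen's inequality bound the expectation of $T_1+\dots+T_p$ by $p\alpha\sqrt{2+(p-1)\beta}$. By (21), the additional $T_p$ contributes $\mathcal O(n)\alpha$. Hence

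$$\mathbf E(T\mid z_{(n)}=h^{-2})\le\alpha(x)\big(n^{3/2}\sqrt{\beta(x)}+\mathcal O(n)\big).\tag{22}$$

*Lower estimate.* Condition on $z_{(n+1)}=h^{-2}$. The numbers $y_j':=h^2z_{(j)}$, $j\le n$, are distributed as the ordered values of $Y_1,\dots,Y_n$. For $i\le n$ put

$$T_i':=(1-y_i')^{-1/2}\Big(\sum_{1\le j\le n,\,j\ne i}y_j'N_j^2\Big)^{1/2}.$$

We have $y_j'\le y_j$ for $j\le p$, and $y_n'\le1$. Therefore $\mathbf ET_i\ge\mathbf ET_i'$ for $i\le p$. A maximum of $n$ nonnegative terms is at most the sum of two maxima of $p$ terms, so (21) gives $\mathbf ET_n'=\mathcal O(n)\alpha$.

By symmetry, $\sum_{i\le n}\mathbf ET_i'=n\alpha\,\mathbf E\sqrt Z$ with $Z:=\sum_{j=1}^pY_jN_j^2$. Here $\mathbf EZ=p\beta$ and $\operatorname{Var}Z\le3p\beta$. It follows that

$$\mathbf E|\sqrt Z-\sqrt{p\beta}|\le\frac{\mathbf E|Z-p\beta|}{\sqrt{p\beta}}\le\sqrt3.$$

Hence

$$\mathbf E(T\mid z_{(n+1)}=h^{-2})\ge\alpha(x)\big(n^{3/2}\sqrt{\beta(x)}-\mathcal O(n)\big).\tag{23}$$

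*Averaging.* Put $\alpha:=\beta:=0$ on $[\frac12,1)$ and $\bar x:=n/m$. Fix $x_0\in(1/\lambda,\frac12)$. From here on, constants may depend on $\lambda$.

By (16), $d\log x/d\log t=p/(2h\gamma)\ge p/2$. Therefore $-1\le d\log\alpha/d\log x\le0$ on $(0,\frac12)$.

Next, $-d\log h/d\log x=x/I(x)$, and this quotient is nondecreasing because $I$ is concave and nonnegative. From $\beta(x)=x^{-1}\int_0^x(h(x)/h(x'))^2dx'$ we obtain

$$\beta(x)\ge\frac1{1+2x/I(x)},\qquad x\beta'(x)=1-\beta(x)-\frac{2x\beta(x)}{I(x)}.\tag{24}$$

The density of $\sqrt n\,\eta_1$ converges locally uniformly to the standard normal density. So $I(x_0)$ has a positive limit as $n\to\infty$. By (24), $\beta$ is bounded away from zero on $(0,x_0]$, and $\sqrt\beta$ is Lipschitz in $\log x$ there, both uniformly in $n$.

With $\rho:=\max(x/\bar x,\bar x/x)$ we conclude, for all $x\in(0,1)$, that

$$|\alpha(x)-\alpha(\bar x)|=\mathcal O(\rho-1)\,\alpha(\bar x),\qquad\big|\sqrt{\beta(x)}-\sqrt{\beta(\bar x)}\big|=\mathcal O(\rho-1).$$

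For $x>x_0$ these bounds hold because $\alpha(x)\le\alpha(\bar x)$, $\beta\le1$ and $\rho\ge\lambda x_0>1$.

In (22) and (23), $x$ has to be averaged as the $n$-th, respectively the $(n+1)$-th, smallest of $m$ independent uniform variables. The moments of the beta distribution give $\mathbf E(x/\bar x)^j=1+\mathcal O(1/n)$ for $j=\pm1,\pm2$. Hence $\mathbf E(\rho-1)=\mathcal O(n^{-1/2})$. Since $\beta\le1$, both averages equal $\alpha(\bar x)(n^{3/2}\sqrt{\beta(\bar x)}+\mathcal O(n))$. As $\beta(\bar x)$ is bounded away from zero, Theorem 1 yields (8). ∎

*Proof of Corollary 1.* Let $h$ and $t$ belong to $\bar x=n/m$.

In case (i), $\sqrt n\,h\to\kappa$. Therefore $\alpha(\bar x)\to\frac\lambda2e^{-\kappa^2/2}$ and $\beta(\bar x)\to\mathbf E(\kappa^2/N_0^2\mid N_0>\kappa)=\kappa(\mu-\kappa)$. The claim follows from (8).

In case (ii), $nh^2\to\infty$. Jensen's inequality gives $(h^2+\frac2{p+2})^{-1/2}\le\gamma(t)\le1/h$, so $h\gamma(t)\to1$. Moreover $\bar x/I(\bar x)=t\gamma(t)/(ph)\to0$, so $\beta(\bar x)\to1$ by (24). Since $\delta\sim(2\pi n)^{-1/2}$, formula (8) gives

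$$\bar s^{\,*}_{n,m}\sim\tfrac12n^2\sqrt{1/t-1}.$$

Finally, (16) shows that

$$\log\frac1t-\frac2p\log\frac mn=\frac2p\log(\delta\gamma(t))=\mathcal O\Big(\frac{\log(nh^2)}n\Big).$$

This difference is $o(1)$. It is also $o(\log\frac1t)$, because $\log\frac1t\ge h^2$. Hence $1/t-1\sim(m/n)^{2/p}-1$. ∎

## 5 Proofs of the auxiliary lemmata

### 5.1 Proof of Lemma 1

We have $-2\Pi'(w^2)=\mathbf E(Qe^{-w^2Q/2};q<h^{-2})$. The substitution $w=y/\sqrt Q$ gives the second equality in (12).

We prove the first equality more generally, for independent spherically symmetric vectors $a_1,\dots,a_p$ that need not be identically distributed.

*Reduction to normal vectors.* We use the classical uniqueness theorem for Laplace transforms. Condition on $\|a_j\|^2=s_j$ for $j\le p$. Let $\Delta(s)$ be the resulting difference of the first and the last member of (12). By dominated convergence, $\Delta$ is bounded and continuous on $(0,\infty)^p$. For the last member this uses $\mathbf{Pr}(\eta_j=h)=0$, and the bound $h^2Q\le\sum_jN_j^2$ on the event $q<h^{-2}$.

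Suppose that the equality holds whenever $a_j=\tilde a_j/c_j$, with independent standard normal vectors $\tilde a_j$ and arbitrary $c_j>0$. Then

$$\int_{(0,\infty)^p}\Delta(s)\prod_{j=1}^ps_j^{n/2-1}e^{-c_j^2s_j/2}\,ds=0$$

for all $c=(c_1,\dots,c_p)^T$ with positive entries. Hence $\Delta=0$. It therefore suffices to treat these normal vectors.

*The left side.* The Gram matrix $M:=(\tilde a_i^T\tilde a_j)_{i,j\le p}$ has the Wishart distribution with $p+1$ degrees of freedom. Its density on the positive definite matrices is proportional to $e^{-\operatorname{tr}M/2}$. We have

$$z(F)=c^TM^{-1}c,\qquad W(F)=(2\pi)^{-p/2}\sqrt{\det M}\int_{[0,\infty)^p}e^{-\xi^TM\xi/2}\,d\xi.$$

Fix $\xi$ and put $\Sigma:=(\mathrm{Id}+\xi\xi^T)^{-1}$. Up to a constant independent of $\xi$, the function $\sqrt{\det M}\,e^{-\operatorname{tr}M/2-\xi^TM\xi/2}$ is $(1+\|\xi\|^2)^{-(p+2)/2}$ times the Wishart density with $p+2$ degrees of freedom and scale matrix $\Sigma$.

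We use the following standard fact [9, Theorem 3.2.12]. If a $p\times p$ matrix $M$ is Wishart with $f\ge p$ degrees of freedom and scale matrix $\Sigma$, and $c\ne0$, then $c^T\Sigma^{-1}c/c^TM^{-1}c$ is distributed as $\chi^2_{f-p+1}$. Under the new density, $z(F)$ is therefore distributed as $(\|c\|^2+(c^T\xi)^2)/\chi_3^2$.

For $\omega\ge0$, the substitution $y^2=\omega+w^2$ gives

$$\mathbf E(1-\omega/\chi_3^2)_+^{1/2}=\sqrt{\frac2\pi}\int_{\sqrt\omega}^\infty y\sqrt{y^2-\omega}\;e^{-y^2/2}dy=e^{-\omega/2}.$$

The weight $(1+\|\xi\|^2)^{-(p+2)/2}$ is proportional to the density of $N/\chi_2$, where $N:=(N_1,\dots,N_p)^T$. With $V:=c^TN$ we obtain

$$K(h)=e^{-h^2\|c\|^2/2}\,\mathbf E\big(e^{-h^2V^2/(2\chi_2^2)};\ N\ge0\big).\tag{25}$$

The constant of proportionality is $1$, because both sides tend to $2^{-p}$ as $h\to0$.

*The right side.* In the $j$-th factor of (11), substitute $\sqrt{\eta_j^2+\tau}=\sqrt{h^2+\tau}+y/c_j$ with $y\ge0$. The factor becomes

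$$\frac{e^{-h^2c_j^2/2}}{\sqrt{2\pi}}\int_0^\infty e^{-y^2/2-c_jy\sqrt{h^2+\tau}}\,dy.$$

Hence $\Pi(\tau)=e^{-h^2\|c\|^2/2}\,\mathbf E(e^{-V\sqrt{h^2+\tau}};N\ge0)$, and the middle member of (12) equals

$$e^{-h^2\|c\|^2/2}\,\mathbf E\Big(\int_0^\infty Ve^{-V\sqrt{h^2+w^2}}dw;\ N\ge0\Big).\tag{26}$$

The classical integral $e^{-y}=\mathbf Ee^{-y^2/(2\chi_1^2)}$, $y\ge0$, gives for fixed $V>0$

$$\int_0^\infty Ve^{-V\sqrt{h^2+w^2}}dw=\mathbf E\Big(\sqrt{\tfrac\pi2}\,\chi_1\,e^{-h^2V^2/(2\chi_1^2)}\Big)=\mathbf Ee^{-h^2V^2/(2\chi_2^2)}.$$

Thus (25) and (26) agree. ∎

### 5.2 Proof of Lemma 2

By Tonelli's theorem, and by Lemma 1 with $h=z^{-1/2}$,

$$\int_0^z\frac{J(\zeta)\,d\zeta}{\sqrt{z-\zeta}}=2\,\mathbf E\big(W(F)(z-z(F))_+^{1/2}\big)=\sqrt{2\pi}\,\mathbf E\Big(\sqrt{zN_0^2+Q};\ q<z\Big).$$

Let $\tilde J(\zeta)$ be the right side of (13). By (15),

$$\int_0^z\frac{\tilde J(\zeta)\,d\zeta}{\sqrt{z-\zeta}}=\sqrt{2\pi}\,\mathbf E\Big(\sqrt{z\chi_2^2\cos^2\theta+q\chi_2^2\sin^2\theta+Q'};\ q<z\Big).$$

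The variables $\chi_2^2\cos^2\theta$ and $\chi_2^2\sin^2\theta$ are distributed as the squares of two independent standard normal variables. So the two transforms are equal and finite.

A second application of the same transform gives $\pi\int_0^zJ=\pi\int_0^z\tilde J$ for all $z$. Hence $J=\tilde J$ almost everywhere. ∎

### 5.3 Proof of Lemma 3

By symmetry, $H(z)=n\,\mathbf E(W(F);z(A)<z)$. Since $z(A)\ge z(F)$, only families $F$ with $z(F)<z$ contribute. Fix such an $F$.

The line $\{x\mid a_j^Tx=1,\ j\le p\}$ meets the sphere $\|x\|^2=z$ in two points $x_+$ and $x_-$. They enclose an angle $2\varphi_1$ at the origin, where $z\cos^2\varphi_1=z(F)$. We have $z(A)<z$ if and only if the hyperplane $a_n^Tx=1$ meets the open chord between them. Up to a null set, this means that exactly one of the inequalities $a_n^Tx_\pm>1$ holds.

Project $a_n$ onto $\mathrm{span}(x_+,x_-)$. The length of the projection is distributed as $r$, and its direction is uniform and independent of the length. Given $r$, each inequality defines an arc of directions of half-width $\varphi_2$, where $z\cos^2\varphi_2=r^{-2}$. We put $\varphi_2:=0$ if $r^{-2}\ge z$.

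Since $\varphi_1,\varphi_2<\pi/2$, the symmetric difference of the two arcs has length $4\min(\varphi_1,\varphi_2)$. Its probability is

$$\frac2\pi\min(\varphi_1,\varphi_2)=\frac2\pi\int_0^{\pi/2}\mathbf 1(z(F)<z\cos^2\varphi)\,\mathbf 1(r^{-2}<z\cos^2\varphi)\,d\varphi.$$

Multiply by $nW(F)$, take expectations and substitute $\zeta=z\cos^2\varphi$. This gives the formula for $H$.

For the formula for $L$, write $\eta_n=r\cos\varphi$ with $\varphi$ uniform on $(-\pi,\pi)$, and condition on $r$. If $r^{-2}\ge\zeta$, the event $z_n<\zeta$ is empty. Otherwise, with $\varphi_0:=\arccos(1/(r\sqrt\zeta))$, the right side of the formula becomes

$$\frac2\pi\int_0^{\varphi_0}\frac{r\cos\varphi\,d\varphi}{\sqrt{r^2-\zeta^{-1}-r^2\sin^2\varphi}}=1.$$

Averaging over $r$ completes the proof. ∎

## References

[1] Bonnet, G., Dadush, D., Grupel, U., Huiberts, S., Livshyts, G.: *Asymptotic bounds on the combinatorial diameter of random polytopes.* arXiv:2112.13027

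[2] Borgwardt, K. H.: *The average number of pivot steps required by the simplex method is polynomial.* ZOR **26** (1982) 157–177

[3] Borgwardt, K. H.: *The simplex method: A probabilistic analysis.* Springer, Berlin (1987)

[4] Borgwardt, K. H.: *A sharp upper bound for the expected number of shadow vertices in LP-polyhedra under orthogonal projection on two-dimensional planes.* Math. Oper. Res. **24** (1999) 544–603; corrected reprint, 925–984

[5] Kabluchko, Z., Steigenberger, D. A.: *Beta polytopes and beta cones: An exactly solvable model in geometric probability.* arXiv:2503.22488

[6] Kabluchko, Z., Thäle, C., Zaporozhets, D.: *Beta polytopes and Poisson polyhedra: f-vectors and angles.* arXiv:1805.01338

[7] Küfer, K.-H.: *An improved asymptotic analysis of the expected number of pivot steps required by the simplex algorithm.* Preprint 262, Fachbereich Mathematik, Universität Kaiserslautern (1995)

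[8] Lewis, T., Thompson, J. W.: *Dispersive distributions, and the connection between dispersivity and strong unimodality.* J. Appl. Probab. **18** (1981) 76–90

[9] Muirhead, R. J.: *Aspects of multivariate statistical theory.* Wiley, New York (1982)
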